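# Conditions for Global Convergence to the Stationary Nash Equilibrium under Bayesian Persuasion in SIS Epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents who decide whether to protect themselves against a susceptible-infected-susceptible (SIS) epidemic on the basis of a noisy signal of their own health. Hota, Satapathi and Maitra classified the stationary Nash equilibria of this game for binary signals without false negatives, and left their stability under the Smith dynamics open. For such signals with a false alarm probability in $(0,1)$, we give three sufficient conditions under which the equilibrium attracts every trajectory with infection, at any speed of learning. Under the assumptions of their theorem, one of the conditions holds whenever the basic reproduction number is at most six. We also extend the classification to arbitrary schemes with $n$ signals. If infected agents strictly prefer protection, there is at most one endemic equilibrium, and it is locally asymptotically stable. If they strictly prefer to stay unprotected, there are at most $2n+1$, and this bound is attained.

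## I. Introduction

When infections are asymptomatic, individuals choose protective measures without knowing their own health. An authority that sends them personal risk alerts can therefore influence an epidemic through information alone, as in Bayesian persuasion [1]. A signalling scheme is usually judged by the prevalence at the equilibrium it induces. This is justified only if the population reaches that equilibrium while the disease and its behavior evolve together.

Hota, Satapathi and Maitra [2] introduced this problem for the SIS epidemic. Their main theorem lists five possible forms of the stationary Nash equilibrium (SNE). It assumes that the binary signal has no false negatives, that infected agents prefer protection, and that the disease persists under universal protection. They observed convergence of the Smith dynamics [3] in simulations and posed its stability analysis as an open problem.

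Subsequent work derived the optimal static signal when protection is expensive [4] and studied sequential recommendations in discrete time [5]. Stability results are available for related models. For fully informed agents under replicator dynamics, [6] proves local stability and, in some regimes, global attractivity on an invariant plane. Local stability under logit learning in a planar SIS model is studied in [7]. Global convergence is obtained in [8] when a planner designs the payoffs. We are not aware of an earlier stability proof for the three-dimensional system of [2].

In this paper, we strengthen the main theorem of [2] in two ways.

First, we classify the equilibria for every finite signalling scheme and every recovery rate, whenever infected agents have a strict preference between the two actions (Proposition 1 and Theorem 1). If they prefer protection, an SNE is unique when it exists and is locally asymptotically stable. If they do not, the maximal number of equilibria with $n$ signals is exactly $2n+1$.

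Second, and this is our main result, we prove global asymptotic stability for the partial disclosure schemes of [2] under any one of three explicit conditions (Theorem 2). Under the assumptions of [2], these conditions cover every disease with basic reproduction number at most six, for all costs and learning speeds. They do not cover the entire parameter range of [2]; Remark 1 states what is left.

Our Lyapunov function is built from an energy of the classical "kinetic plus potential" type. Its potential terms adapt the storage functions of pairwise comparison dynamics [9], [10], which were combined with epidemic models in [8]. These terms alone do not suffice, because the agents who receive one signal impose a one-sided externality on the others. The new ingredients are a kinetic term fitted to the product form of the infection rate, and a shortest path correction that absorbs this externality.

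## II. Problem Formulation

We use the model of [2], with an arbitrary finite set of signals.

### A. Signals and Beliefs

Let $y\in(0,1)$ be the infected proportion. An agent receives signal $x\in\{1,\dots,n\}$ with probability $p_x$ if it is susceptible and $q_x$ if it is infected, where $p_x+q_x>0$. With prior $y$, its posterior probability of being infected is

$$\pi_x(y)=\frac{q_xy}{q_xy+p_x(1-y)}.$$

Signals with the same ratio $q_x/p_x\in[0,\infty]$ induce the same posterior. We merge them, so that the ratios are distinct.

The binary scheme of [2] has signals $\bar{\mathtt S},\bar{\mathtt I}$ with $p_{\bar{\mathtt S}}=\mu_{\mathtt S}$ and $q_{\bar{\mathtt I}}=\mu_{\mathtt I}$. By *partial information disclosure* (PID) we mean this scheme with $\mu_{\mathtt I}=1$ and $0<\mu_{\mathtt S}<1$.

### B. Disease Dynamics

Let $z_x\in[0,1]$ be the unprotected proportion among the recipients of $x$. Protection multiplies susceptibility by $\alpha\in(0,1)$ and lowers the transmission rate from $\beta_{\mathtt U}$ to $\beta_{\mathtt P}\in(0,\beta_{\mathtt U})$. The mean susceptibility and mean transmission rate are

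$$a=\alpha+(1-\alpha)\sum_xp_xz_x,\qquad b=\beta_{\mathtt P}+(\beta_{\mathtt U}-\beta_{\mathtt P})\sum_xq_xz_x .$$

With recovery rate $\gamma>0$, the infected proportion evolves as

$$\dot y=yv,\qquad v:=(1-y)ab-\gamma. \tag{1}$$

The basic reproduction number is $\beta_{\mathtt U}/\gamma$.

### C. Payoffs and Strategy Revision

Protection costs $C_{\mathtt P}>0$, and an unprotected infected agent pays $C_{\mathtt U}>0$. A susceptible agent also bears the expected loss $Lby$ if it is unprotected and $\alpha Lby$ if it is protected, where $L>0$. Put

$$K:=(1-\alpha)L,\qquad D:=C_{\mathtt U}-C_{\mathtt P}.$$

The expected gain from protection after signal $x$ is

$$\Delta_x=(1-\pi_x)(Kby-C_{\mathtt P})+\pi_xD. \tag{2}$$

Agents revise their actions by the Smith dynamics with speed $\varepsilon>0$:

$$\dot z_x=\varepsilon f_x,\qquad f_x:=(1-z_x)[-\Delta_x]_+-z_x[\Delta_x]_+ . \tag{3}$$

The state space $(0,1)\times[0,1]^n$ is forward invariant, and stability is understood relative to it.

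## III. Equilibria and Their Stability

**Definition 1.** A state $(y,z)$ with $y\in(0,1)$ is an SNE if $v=0$ and, for each $x$, we have $z_x=0$ when $\Delta_x>0$ and $z_x=1$ when $\Delta_x<0$.

Equivalently, an SNE is a rest point of (1), (3) with $y>0$.

### A. Arbitrary Signalling Schemes

Let $D\neq0$ and put $\theta_x:=Dq_x/p_x\in[-\infty,\infty]$. Label the signals so that $\theta_1<\dots<\theta_n$, and set $\theta_0:=-\infty$ and $\theta_{n+1}:=\infty$. For $s\in[0,n]$, define

$$z_x(s):=\min\{1,[s-x+1]_+\},\qquad y(s):=1-\frac{\gamma}{a(s)b(s)},$$

where $a(s),b(s)$ are evaluated at $z(s)$. The function $y(s)$ is strictly increasing. Where it is positive, define

$$\Theta(s):=(1-y(s))\Big(\frac{C_{\mathtt P}}{y(s)}-Kb(s)\Big).$$

**Proposition 1.** *Let $D\ne0$. The SNEs are exactly the states $(y(s),z(s))$ with $y(s)>0$ and*

$$\theta_{\lceil s\rceil}\le\Theta(s)\le\theta_{\lfloor s\rfloor+1}. \tag{4}$$

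*Proof.* At any state, put $\Theta=(1-y)(C_{\mathtt P}/y-Kb)$. By (2),

$$(q_xy+p_x(1-y))\Delta_x=y(q_xD-p_x\Theta),$$

so $\Delta_x$ has the sign of $\theta_x-\Theta$. At an SNE we therefore have $z_x=1$ if $\theta_x<\Theta$ and $z_x=0$ if $\theta_x>\Theta$, and at most one signal is indifferent. Hence $z=z(s)$ for some $s$, and $v=0$ means $y=y(s)$. Finally, $z_x(s)>0$ exactly when $x\le\lceil s\rceil$, and $z_x(s)<1$ exactly when $x\ge\lfloor s\rfloor+1$. The best response conditions are thus equivalent to (4). ∎

Define $\bar\beta:=\beta_{\mathtt U}-(\beta_{\mathtt U}-\beta_{\mathtt P})\sum_{x:p_x=0}q_x$. The next result is proved in Appendix A.

**Theorem 1.** *Consider any scheme with $n$ signals and any $\varepsilon>0$.*

1. *If $C_{\mathtt P}<C_{\mathtt U}$, an SNE exists if and only if $\gamma<\bar\beta$. It is then unique and locally asymptotically stable under (1), (3).*
2. *If $C_{\mathtt P}>C_{\mathtt U}$, there are at most $2n+1$ SNEs. For every $n$, there are parameters and a scheme with exactly $2n+1$ SNEs, of which $n+1$ are locally asymptotically stable.*

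### B. Global Convergence under Partial Information Disclosure

**Assumption 1.** The scheme is PID, $C_{\mathtt P}<C_{\mathtt U}$, and $\gamma<\beta_{\mathtt U}$.

Under this assumption $\bar\beta=\beta_{\mathtt U}$, so there is exactly one SNE. The assumption in [2] has the stronger requirement $\gamma<\alpha\beta_{\mathtt P}$. Our main result follows; its proof is in Appendix B.

**Theorem 2.** *Suppose that Assumption 1 and at least one of the following conditions hold:*

- **(C1)** $\beta_{\mathtt U}\le2\beta_{\mathtt P}$;
- **(C2)** $\beta_{\mathtt U}\le25\beta_{\mathtt P}$, $\ \gamma<\alpha\beta_{\mathtt P}$, *and* $(1-\alpha)(1-\mu_{\mathtt S})\le2\alpha$;
- **(C3)** $C_{\mathtt P}>(1-\alpha)L(\beta_{\mathtt U}-\gamma)$.

*Then, for every $\varepsilon>0$, the SNE is globally asymptotically stable under (1), (3) on $(0,1)\times[0,1]^2$.*

**Corollary 1.** *Consider PID with $C_{\mathtt P}<C_{\mathtt U}$ and $\gamma<\alpha\beta_{\mathtt P}$, as in [2]. The SNE is globally asymptotically stable for every $\varepsilon>0$ if $\beta_{\mathtt U}/\gamma\le6$. The same holds if $\alpha\ge1/3$ and $\beta_{\mathtt U}\le25\beta_{\mathtt P}$.*

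*Proof.* If $\alpha\ge1/3$, the last inequality in (C2) holds for every $\mu_{\mathtt S}$. This gives the second claim. Now let $\beta_{\mathtt U}\le6\gamma$ and suppose that (C1) fails. Then $\alpha>\gamma/\beta_{\mathtt P}>2\gamma/\beta_{\mathtt U}\ge1/3$ and $\beta_{\mathtt U}<6\beta_{\mathtt P}$, so (C2) holds. ∎

### C. Discussions

Under the assumptions of [2], the five cases of its main theorem are the cases $s=0$, $s\in(0,1)$, $s=1$, $s\in(1,2)$ and $s=2$ of Proposition 1. Under any of (C1)–(C3), Theorem 2 shows that the prevalence listed in each case is the actual limit of $y(t)$ from every initial condition.

Conditions (C1) and (C2) do not involve the costs. Condition (C1) says that protection at most halves transmission by an infected agent, and (C2) allows a reduction of up to 96%. Condition (C3) is the cost assumption under which [4] finds the optimal static signal. The objective minimized there is therefore the long-run prevalence under every PID scheme.

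Theorem 2 does not follow from the theory of contractive games [9], [10]. Under PID, both $\Delta_{\bar{\mathtt S}}$ and $\Delta_{\bar{\mathtt I}}$ increase with $z_{\bar{\mathtt I}}$, and neither depends on $z_{\bar{\mathtt S}}$. Even for fixed $y$, the payoff Jacobian therefore has an indefinite symmetric part under every positive weighting of the two groups.

It is suggested in [2] that reversing the order of $C_{\mathtt P}$ and $C_{\mathtt U}$ should leave the equilibria qualitatively unchanged. Theorem 1 shows that uniqueness can be lost, and Example 2 shows that this already happens under PID.

**Remark 1.** Within the assumptions of [2], we have proved only local stability when all of the following hold: $\beta_{\mathtt U}>2\beta_{\mathtt P}$; (C3) fails; and either $\beta_{\mathtt U}>25\beta_{\mathtt P}$ or $(1-\alpha)(1-\mu_{\mathtt S})>2\alpha$. We know of no counterexample to global stability there, and we do not claim that the constants in (C1) and (C2) are optimal.

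## IV. Numerical Examples

**Example 1.** The simulations in [2] use $\alpha=0.45$, $\beta_{\mathtt P}=0.5$, $\beta_{\mathtt U}=0.65$ and $\gamma=0.2$. Condition (C1) holds, so the convergence seen there occurs for every initial state, every PID scheme and all costs with $C_{\mathtt P}<C_{\mathtt U}$. By (C2), this remains true when $\beta_{\mathtt U}$ is raised to any value up to $12.5$.

**Example 2.** Consider PID with $\mu_{\mathtt S}=\alpha=L=1/2$, $\gamma=C_{\mathtt P}=1$, $C_{\mathtt U}=0.92$, $\beta_{\mathtt P}=8$ and $\beta_{\mathtt U}=9$. Here $D<0$, so signal 1 is $\bar{\mathtt I}$, and

$$\Theta(0)=-\tfrac16<\theta_1=-0.16<\Theta(1)=-\tfrac{11}{69}<\theta_2=0 .$$

Thus $s=0$ and $s=1$ give SNEs with prevalence $3/4$ and $23/27$, and a third SNE lies between them. The first two have no indifferent signal, so they are locally asymptotically stable (Appendix A). The long-run effect of this scheme depends on the initial state.

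## V. Conclusion and Future Work

We classified the stationary Nash equilibria of the SIS persuasion game for all finite signalling schemes with $C_{\mathtt P}\neq C_{\mathtt U}$. For partial disclosure with $C_{\mathtt P}<C_{\mathtt U}$ and $\gamma<\beta_{\mathtt U}$, we proved global convergence of the coupled dynamics under each of three explicit conditions. The parameter range of Remark 1 remains open. So does global convergence with false negatives or with more than two signals, where several groups affect the transmission rate at once.

## Appendix A: Proof of Theorem 1

Multiplying $L,C_{\mathtt P},C_{\mathtt U}$ by $\varepsilon$ multiplies each $f_x$ by $\varepsilon$. It changes neither the SNEs nor (C1)–(C3). We therefore take $\varepsilon=1$ in both appendices.

**Existence for $D>0$.** Let $s_1=n-1$ if $\theta_n=\infty$, and $s_1=n$ otherwise. Condition (4) forces $s\le s_1$, and $a(s_1)b(s_1)=\bar\beta$. Hence $\gamma<\bar\beta$ is necessary.

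If $\gamma<\bar\beta$, the set $J=\{s\in[0,s_1]:y(s)>0\}$ is a nonempty interval. Either $0\in J$, or $\Theta\to\infty$ at the left end of $J$. In both cases the set $\{s\in J:\Theta(s)\ge\theta_{\lceil s\rceil}\}$ is nonempty. It contains its supremum $s^\star$, because $s\mapsto\theta_{\lceil s\rceil}$ is left continuous. The upper bound in (4) is trivial if $s^\star=s_1$, and otherwise follows by letting $s\downarrow s^\star$.

**Uniqueness for $D>0$.** Suppose that $s<s'$ both satisfy (4). Then $\Theta(s)\le\theta_{\lceil s'\rceil}\le\Theta(s')$ and $\Theta(s')\ge0$. Both factors in the definition of $\Theta$ are nonnegative at $s'$ and strictly larger at $s$. Hence $\Theta(s)>\Theta(s')$, a contradiction.

**Local stability.** Let $(y^\star,z^\star)$ be an SNE, and let $Z=\sum|z_j-z_j^\star|$, summed over the signals that are not indifferent there. Near the SNE, $\dot Z\le-\lambda_1Z$ for some $\lambda_1>0$.

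If no signal is indifferent, then $(y-y^\star)^2$ plus a large multiple of $Z$ is a strict Lyapunov function. This argument does not use the sign of $D$.

Otherwise let $D>0$ and let $x$ be the indifferent signal, so that $p_x>0$. Freeze the other coordinates of $z$ at their equilibrium values. We have

$$\Delta_x=(1-\pi_x)\Big(Kby-C_{\mathtt P}+\frac{\theta_xy}{1-y}\Big). \tag{5}$$

Near the SNE, $\Delta_x$ changes sign from negative to positive at a smooth threshold $y=y_x(z_x)$. Also $\partial v/\partial z_x>0$, so $v$ vanishes on a smooth curve $z_x=z^0(y)$, which may leave $[0,1]$. Define the $C^1$ functions

$$S=-\int_{y_x(z_x)}^yf_x(r,z_x)\frac{dr}r,\qquad V_x=\int_{z^0(y)}^{z_x}v(y,u)\,du+S. \tag{6}$$

Along the frozen system the terms $\pm vf_x$ cancel, and $\dot V_x=-Q_x$ with

$$Q_x=yv\int_{z^0(y)}^{z_x}ab\,du-f_x\,\partial_{z_x}S .$$

Since $\Delta_x$ is nondecreasing in $z_x$, we have $\partial_{z_x}f_x\le-|\Delta_x|$ off the threshold. Hence $\partial_{z_x}S$ has the sign of $y-y_x$. It follows that $V_x$ and $Q_x$ are nonnegative, and each vanishes exactly when $v=f_x=0$.

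Along the full system, $\dot V_x\le-Q_x+\lambda_2Z$ for some $\lambda_2>0$. Therefore

$$\frac{d}{dt}\Big(V_x+\frac{1+\lambda_2}{\lambda_1}Z\Big)\le-Q_x-Z. \tag{7}$$

A nearby state with $Z=v=f_x=0$ is an SNE, and so equals $(y^\star,z^\star)$. We have thus found a strict Lyapunov function.

**Upper bound for $D<0$.** Substituting $y(s)$ gives $\Theta=C_{\mathtt P}\gamma/(ab-\gamma)-K\gamma/a$. For finite $\theta_x$ and $y(s)>0$, it follows that

$$\Theta(s)\le\theta_x\iff(K\gamma+\theta_xa)(b-\gamma/a)\ge C_{\mathtt P}\gamma,$$

with equality on one side exactly when there is equality on the other. On $[x-1,x]$, the first factor is affine in $s$, and the second is concave and strictly increasing. The product is therefore strictly log-concave where both factors are positive.

Consequently, $J_x=\{s\in[x-1,x]:y(s)>0,\ \Theta(s)\le\theta_x\}$ is an interval with $\Theta<\theta_x$ in its interior. It is empty if $\theta_x=-\infty$. A solution of (4) in $[x-1,x)$ belongs to $J_x$, and either equals $x-1$ or satisfies $\Theta=\theta_x$. In both cases it is an endpoint of $J_x$. Counting also $s=n$, we obtain at most $2n+1$ solutions.

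**Sharpness.** Take $\gamma=C_{\mathtt P}=1$, $\alpha=L=1/2$, $\beta_{\mathtt P}=8$ and $p_x=1/n$. In the limit $\beta_{\mathtt U}=8$, the function $y(s)$ increases from $3/4$ to $7/8$, and $\Theta$ becomes

$$\Theta_0(s)=2y(s)+1/y(s)-3.$$

This function does not depend on $q$, is strictly increasing, and takes values in $[-1/6,0)$. Choose

$$\theta_x=\Theta_0(x-\tfrac12),\qquad D=\frac1n\sum_x\theta_x,\qquad q_x=\frac{\theta_x}{nD}.$$

These choices define a valid scheme with $0<C_{\mathtt U}<C_{\mathtt P}$. For $\beta_{\mathtt U}$ slightly above $8$, we still have $\Theta(x-1)<\theta_x<\Theta(x)$ for every $x$. Each of $s=0,\dots,n$ then gives an SNE with no indifferent signal, which is locally asymptotically stable. Each interval $(x-1,x)$ contains another SNE. ∎

## Appendix B: Proof of Theorem 2

By Theorem 1, it suffices to prove that every trajectory converges to the SNE. Steps 1–6 treat (C1) and (C2) together, and Step 7 treats (C3).

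**Step 1: Coordinates.** Signal 1 is $\bar{\mathtt S}$ and signal 2 is $\bar{\mathtt I}$. Write $\mu=\mu_{\mathtt S}$ and $\pi(y)=\pi_2(y)=y/(1-\mu+\mu y)$, and extend $\pi$ by $1$ for $y\ge1$. Then

$$\Delta_1=Kby-C_{\mathtt P},\qquad\Delta_2=(1-\pi)\Delta_1+\pi D.$$

The gain $\Delta_1$ has the sign of $y-y_1$, where $y_1(b)=C_{\mathtt P}/(Kb)$ may exceed $1$. By (5), $\Delta_2$ has the sign of $y-y_2$ for a smooth decreasing function $y_2(b)\in(0,\min\{1,y_1\})$.

Define

$$c=\frac{(1-\alpha)(1-\mu)}{\beta_{\mathtt U}-\beta_{\mathtt P}},\qquad\zeta=2c(\beta_{\mathtt U}-b),\qquad E=a+cb+\zeta .$$

Then $E=\alpha+(1-\alpha)\mu z_1+c(2\beta_{\mathtt U}-\beta_{\mathtt P})$ depends only on $z_1$. Denote its range by $[\underline E,\overline E]$. We use $(y,E,b)$ as coordinates, and all partial derivatives below refer to them. The dynamics (3) become

$$\dot E=f:=(\overline E-E)[-\Delta_1]_+-(E-\underline E)[\Delta_1]_+,$$

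$$\dot b=g:=(\beta_{\mathtt U}-b)[-\Delta_2]_+-(b-\beta_{\mathtt P})[\Delta_2]_+ .$$

We also use the abbreviations

$$\Lambda=\frac{\overline E-E}{E},\qquad\Gamma=\frac{\beta_{\mathtt U}-b}{b},\qquad\kappa=\frac{b-\beta_{\mathtt P}}{b},$$

$$a_0=\frac{\gamma}{(1-y)b},\qquad E_0=a_0+cb+\zeta .$$

Note that

$$v=(1-y)b(E-E_0),\qquad b\,\partial_bE_0=-(E_0-\zeta)<0,\qquad\zeta=2cb\,\Gamma. \tag{8}$$

Finally, set $h(y)=1$ if (C1) holds, and $h(y)=1/\pi(y)$ otherwise.

**Step 2: The energy.** With $E_\sigma=(1-\sigma)E_0+\sigma E$, define

$$T=h(y)(1-y)b\int_{E_0}^E\frac{u-E_0}{u}\,du,$$

$$W=1-\int_0^1\frac{\zeta}{E_\sigma}\,d\sigma,\qquad W_0=1-\frac\zeta{E_0}.$$

Then $T\ge0$ and $W,W_0>0$. Using (8), we compute

$$\partial_ET=\frac{hv}{E},\qquad\partial_bT=\frac{hvW}{b},\qquad\partial_yT=-hb\int_{E_0}^E\frac{a_0+\nu(u-E_0)}{u}\,du,$$

where $\nu=-((1-y)h)'/h>0$.

The numerator in the last integral is positive. This is clear for $u\ge E_0$. For $E\le u<E_0$, it is at least $a_0+\nu(a-a_0)$.

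- If $h=1$, then $\nu=1$ and this bound equals $a>0$.
- If $h=1/\pi$, then $\nu=1+(1-\pi)/y\le1/y$, because $\pi\ge y$. Moreover, $\gamma<\alpha\beta_{\mathtt P}$ gives $a>(1-y)a_0$. The bound is again positive.

Hence $v\,\partial_yT\le0$, with equality only if $v=0$.

Next define the potential terms. In each integrand, $y$ is replaced by $r$ while $E$ and $b$ are held fixed. Put $I=\int_{y_1}^y\Delta_1h\,dr/r\ge0$ and

$$S_1=\begin{cases}\Lambda I,&y\le y_1,\\[2pt](1-\underline E/E)\,I,&y\ge y_1,\end{cases}\qquad 
S_2=\begin{cases}\displaystyle\int_y^{y_2}\Gamma W|\Delta_2|\,h\,\frac{dr}r,&y\le y_2,\\[8pt]\displaystyle\int_{y_2}^y\kappa W_0\Delta_2\,h\,\frac{dr}r,&y\ge y_2.\end{cases}$$

Both functions are nonnegative. They are $C^1$, since each integrand vanishes at its threshold. Let $\bar h$ be the mean of $h$ between $y$ and $y_1$. Then

$$y\,\partial_yS_1=-\frac{hf}{E},\qquad\partial_bS_1=-\frac{\bar hf}{Eb},\qquad y\,\partial_yS_2=-\frac{h\widetilde Wg}{b},$$

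where $\widetilde W=W$ for $y\le y_2$ and $\widetilde W=W_0$ for $y>y_2$.

For $y>y_2$ we have $g\le0$, and $v(W-W_0)\ge0$ always holds. Thus $v(W-\widetilde W)g\le0$ everywhere. Adding the three time derivatives, we obtain

$$\frac d{dt}(T+S_1+S_2)\le yv\,\partial_yT-N-\frac{\bar hfg}{Eb}, \tag{9}$$

where

$$N:=-f\,\partial_ES_1-f\,\partial_ES_2-g\,\partial_bS_2 .$$

The next two steps show that $N\ge0$, with equality only if $f=g=0$.

**Step 3: The sign of $N$ for $y\ge y_2$.** Here $\partial_ES_2=0$. The formula for $S_1$ shows that $-f\,\partial_ES_1>0$ whenever $f\ne0$. If $g\neq0$, then $g<0$, $\kappa>0$ and $y>y_2$. Since $\partial_b\Delta_2>0$, it suffices to show that $\kappa W_0$ is nondecreasing in $b$.

Let $\beta_{\mathtt P}<b<\beta_{\mathtt U}$, and put $\tau=\zeta/E_0\in(0,1)$ and $\Gamma'=(b-\beta_{\mathtt P})/\beta_{\mathtt P}$. By (8),

$$\frac b\kappa\,\partial_b(\kappa W_0)=\frac{1-\tau}{\Gamma'}+\frac\tau\Gamma-\tau(1-\tau)\ge2\sqrt{\frac{\tau(1-\tau)}{\Gamma\Gamma'}}-\tau(1-\tau).$$

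Under either condition,

$$(1+\sqrt{\Gamma\Gamma'})^2\le(1+\Gamma)(1+\Gamma')=\beta_{\mathtt U}/\beta_{\mathtt P}\le25.$$

Thus $\sqrt{\Gamma\Gamma'}\le4$. Since $\sqrt{\tau(1-\tau)}\le1/2$, the derivative is nonnegative.

**Step 4: The sign of $N$ for $y<y_2$.** Here $f=E\Lambda|\Delta_1|$ and $g=b\Gamma|\Delta_2|$. If $\Gamma=0$, then $g=0$ and $\partial_ES_2=0$, and the claim follows as in Step 3. Let $\Gamma>0$. We need two estimates on $W$.

First, put $\chi=E/\zeta>1$. Since $E_\sigma\ge(1-\sigma)\zeta+\sigma E$,

$$E\,\partial_EW=\int_0^1\frac{\sigma\zeta E}{E_\sigma^2}\,d\sigma\le\frac{\chi\ln\chi-\chi+1}{(\chi-1)^2}\le\frac12. \tag{10}$$

The last inequality follows by integrating $\ln u\le u-1$ over $[1,\chi]$.

Second, put $\eta=-b\,\partial_b(\Gamma W)$. We claim that

$$16\,\Gamma\eta\ge[\Gamma-2]_+^2. \tag{11}$$

Since $\partial_bE_\sigma\le0$, we have $\Gamma b\,\partial_bW\le\int_0^1(2cb\Gamma/E_\sigma)\,d\sigma=1-W$. Together with $b\,\partial_b\Gamma=-(1+\Gamma)$, this gives

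$$\eta\ge(2+\Gamma)W-1.$$

With $\rho=1+1/(2\Gamma)$, we also have $E_\sigma\ge\rho\zeta+\sigma a$. In particular, $W\ge1/(1+2\Gamma)$.

Under (C1), $\Gamma\le1$ and $\eta\ge(1-\Gamma)/(1+2\Gamma)\ge0$, which proves (11).

Under (C2), $\zeta\le2(1-\alpha)(1-\mu)\le4\alpha\le4a$. The logarithmic mean dominates the geometric mean, and $\rho\ge1$, so

$$1-W\le\int_0^1\frac{d\sigma}{\rho+\sigma/4}\le\frac1{\sqrt{\rho(\rho+1/4)}}\le\frac1{\rho+1/9}=\frac{18\Gamma}{20\Gamma+9}.$$

Consequently,

$$\eta\ge\frac{2(\Gamma-2)^2+\Gamma+1}{20\Gamma+9}>0.$$

This proves (11), because $32\Gamma\ge20\Gamma+9$ for $\Gamma\ge2$.

We now bound the three terms of $N$. Using (10) and $\partial_b|\Delta_2|<0$ on $(0,y_2)$, we get

$$-f\,\partial_ES_1\ge\Lambda(1+\Lambda)|\Delta_1(y)|\int_y^{y_2}|\Delta_1|\,h\,\frac{dr}r,$$

$$-f\,\partial_ES_2\ge-\tfrac12\Lambda\Gamma|\Delta_1(y)|\int_y^{y_2}|\Delta_2|\,h\,\frac{dr}r,$$

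$$-g\,\partial_bS_2>\Gamma|\Delta_2(y)|\int_y^{y_2}\eta\,|\Delta_2|\,h\,\frac{dr}r .$$

On $(0,y_2]$, the ratio $\xi=|\Delta_2|/|\Delta_1|=1-\pi-\pi D/|\Delta_1|$ lies in $[0,1]$ and is decreasing. Hence $|\Delta_2(y)|\ge\xi(r)|\Delta_1(y)|$ for $r\in[y,y_2]$, and

$$N>|\Delta_1(y)|\int_y^{y_2}\Big(\Lambda+\Lambda^2-\tfrac12\Lambda\Gamma\xi+\Gamma\eta\xi^2\Big)|\Delta_1|\,h\,\frac{dr}r .$$

By $\Lambda\ge\Lambda\xi$ and (11), the bracket is at least $(\Lambda-[\Gamma-2]_+\xi/4)^2$. Thus $N>0$.

**Step 5: The shortest path correction.** The last term in (9) can be positive when $y_2<y<y_1$, since the two groups then move in opposite directions. To absorb it, define

$$m(b)=\kappa D\,h(y_1)\pi(y_1),\qquad k(b)=K\int_{y_2}^{y_1}h\,dr .$$

The function $m$ is nondecreasing. If $h=1/\pi$, this holds because $m=\kappa D$. Under (C1),

$$m=\frac{DC_{\mathtt P}}K\cdot\frac{b-\beta_{\mathtt P}}{b^2}\cdot\frac{\pi(y_1)}{y_1}.$$

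The middle factor increases for $b\le2\beta_{\mathtt P}$. The last factor is nondecreasing in $b$, because $\pi(y)/y$ and $y_1(b)$ are nonincreasing.

For $y\ge y_2$, we have $-g/b=\kappa\Delta_2$, and $\Delta_2-\pi(y)D$ has the sign of $y-y_1$. Since $\pi$ is nondecreasing, either choice of $h$ gives

$$-\frac{\bar hg}b\ge m\quad(y\ge y_1),\qquad-\frac{\bar hg}b\le m\quad(y_2\le y\le y_1). \tag{12}$$

For $y\le y_1$, we have $\bar hf/(Eb)=\Lambda K\int_y^{y_1}h\,dr$. Therefore

$$\frac{\bar hf}{Eb}\ge\Lambda k\quad(y\le y_2),\qquad\frac{\bar hf}{Eb}\le\Lambda k\quad(y_2\le y\le y_1). \tag{13}$$

Put $w=\ln(\overline E/E)$, so that $\Lambda=e^w-1$ and $\dot w=-f/E$. Define

$$\Phi(w,b)=\inf\int\Big(m(b')\,dw'+(e^{w'}-1)k(b')\,db'\Big)\ge0.$$

The infimum is over paths from $(0,\beta_{\mathtt P})$ to $(w,b)$ made of finitely many axis-parallel segments along which both coordinates are nondecreasing.

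For $\hat w\le w$ and $\hat b\le b$, replacing $(w',b')$ by $(\min\{w',\hat w\},\min\{b',\hat b\})$ turns such a path into one ending at $(\hat w,\hat b)$. This does not increase the cost, because $m$ and $e^{w'}-1$ are nondecreasing. Hence $\Phi$ is nondecreasing in both arguments. Appending a segment to a path bounds its increments from above. Thus $\Phi$ is Lipschitz, and at interior points of differentiability

$$0\le\Phi_w\le m,\qquad0\le\Phi_b\le\Lambda k. \tag{14}$$

At each such point, at least one of the upper bounds is an equality. To see this, consider the final portion of a path, with coordinate increments $\delta_1,\delta_2\geq 0$ summing to a small $\delta$. The cost of the whole path is at least

$$\Phi(w,b)+(m-\Phi_w)\delta_1+(\Lambda k-\Phi_b)\delta_2+o(\delta),$$

uniformly over paths. If both upper bounds were strict, the infimum would exceed $\Phi(w,b)$.

The sum of the last term of (9) and the derivative of $\Phi$ along the vector field is

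$$R=\frac fE\Big(-\frac{\bar hg}b-\Phi_w\Big)+\Phi_b\,g=g\Big(\Phi_b-\frac{\bar hf}{Eb}\Big)-\frac fE\,\Phi_w .$$

By (12)–(14), $R\le0$ in each of the three regions:

- If $y\ge y_1$, then $f,g\le0$, and we use the first expression.
- If $y\le y_2$, then $f,g\ge0$, and we use the second expression.
- If $y_2<y<y_1$, then $f\ge0\ge g$. We use the first expression when $\Phi_w=m$, and the second when $\Phi_b=\Lambda k$.

**Step 6: Convergence.** Define

$$V=T+S_1+S_2+\Phi,\qquad Q=N-yv\,\partial_yT.$$

The function $V$ is nonnegative and locally Lipschitz. The function $Q$ is continuous and nonnegative, and vanishes only at the SNE. We have shown that the derivative of $V$ along the vector field is at most $-Q$ at almost every state.

The vector field and $Q$ are continuous, so mollifications of $V$ satisfy the same inequality up to an error that tends to zero on compact subsets of the interior. Writing $\mathbf z(t)$ for the state, we obtain

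$$V(\mathbf z(t))+\int_0^tQ(\mathbf z(t'))\,dt'\le V(\mathbf z(0)) \tag{15}$$

for trajectories in the interior, which is forward invariant. Continuous dependence on initial conditions extends (15) to all trajectories.

By (1), $y(t)\le\max\{y(0),1-\gamma/\beta_{\mathtt U}\}<1$. For a lower bound, put $y_0=y_2(\beta_{\mathtt U})/2$. There is $c_0>0$ such that $|\Delta_1|\ge|\Delta_2|\ge c_0$ for all $y\le y_0$ and all $b$. Since $h\ge1$ and $W\ge1/(1+2\Gamma)$,

$$V\ge c_0\Big(\Lambda+\frac\Gamma{1+2\Gamma}\Big)\ln\frac{y_0}y\qquad(y\le y_0).$$

On the sublevel set given by (15), letting $y\to0$ therefore forces $z\to(1,1)$, and hence $v\to\beta_{\mathtt U}-\gamma>0$. Thus $\dot y>0$ whenever $y$ is sufficiently small, and $y(t)$ stays away from zero.

The trajectory consequently remains in a compact set, and $Q(\mathbf z(t))$ is uniformly continuous in $t$. It is integrable by (15), so it tends to zero. Every limit point of the trajectory is therefore the SNE.

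**Step 7: Condition (C3).** Choose $\bar y\in(1-\gamma/\beta_{\mathtt U},1)$ with $K\beta_{\mathtt U}\bar y<C_{\mathtt P}$. Every trajectory eventually enters and stays in $\{y\le\bar y\}$. There, $Z=1-z_1$ satisfies $\dot Z\le-\lambda_1Z$ with $\lambda_1=C_{\mathtt P}-K\beta_{\mathtt U}\bar y>0$.

Consider the function $V_2$ of (6), with $z_1$ frozen at $1$. It is defined on all of $(0,\bar y]\times[0,1]$: the threshold is $y_2$, and $z^0(y)$ is the unique root of $v$ on the half-line where $a,b>0$. The sign properties of $V_2$ and $Q_2$ established in Appendix A hold on this whole set.

The coordinate $z_1$ affects $(\dot y,\dot z_2)$ only through $v$, which it changes by at most $\beta_{\mathtt U}Z$. Moreover, $y\,\partial_yV_2$ is bounded. Hence (7) holds throughout $\{y\le\bar y\}$, and $Q_2+Z$ vanishes only at the SNE.

Finally, $V_2\ge c_0(1-z_2)\ln(y_0/y)$ for $y\le y_0$, and $z_1(t)\to1$. As in Step 6, $y(t)$ stays away from zero, $Q_2+Z$ tends to zero, and the trajectory converges to the SNE. ∎

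## References

[1] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, no. 6, 2011.

[2] A. R. Hota, A. Satapathi, and U. Maitra, "Bayesian persuasion for containing SIS epidemics with asymptomatic infection," arXiv:2312.04182, 2023.

[3] M. J. Smith, "The stability of a dynamic model of traffic assignment: An application of a method of Lyapunov," *Transportation Science*, vol. 18, no. 3, 1984.

[4] U. Maitra, A. R. Hota, and P. E. Paré, "Optimal Bayesian persuasion for containing SIS epidemics," arXiv:2410.20303, 2024.

[5] "Discrete-time sequential persuasive game for containing SIS epidemic propagation," *Decision Analysis*, doi:10.1287/deca.2025.0496.

[6] A. Satapathi, N. K. Dhar, A. R. Hota, and V. Srivastava, "Coupled evolutionary behavioral and disease dynamics under reinfection risk," arXiv:2209.07348, 2022.

[7] U. Maitra, K. Paarporn, and C. Eksin, "SIS epidemic containment under game-theoretic rational learning," arXiv:2610.03173, 2026.

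[8] N. C. Martins, J. Certório, and R. J. La, "Epidemic population games and evolutionary dynamics," *Automatica*, vol. 153, 2023.

[9] J. Hofbauer and W. H. Sandholm, "Stable games and their dynamics," *Journal of Economic Theory*, vol. 144, no. 4, 2009.

[10] M. J. Fox and J. S. Shamma, "Population games, stable games, and passivity," *Games*, vol. 4, no. 4, 2013.
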